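# EXPONENTIAL INEQUALITIES FOR SPATIAL PROCESSES: THE EXACT EFFECT OF THE NUMBER OF SITES IN THE MIXING COEFFICIENT

Claude

*Autonomous unpublished manuscript*

We study how the tail of a sum of bounded, centred, α-mixing variables on $Z^d$ depends on the number $m$ of sites allowed on one side of the mixing coefficient. For mixing rates $\exp(-bk^\gamma)$ with $0<\gamma<d$, we determine the worst-case tail exponent on a cube of $N$ sites up to constant factors. The result is uniform in $1\le m\le\infty$ and in deviations between $\sqrt N$ and $2^{-d-1}N$. For arbitrary rates we prove a multiscale inequality which needs only $m=2$. For rates $k^{-\beta}$ it gives a Nagaev type bound, which is of optimal order for each fixed finite $m\ge2$ when $\beta>d$. An application to kernel density estimation is given.

## 1 Introduction

The mixing coefficient $\alpha(k;i,j)$ of a spatial process measures the dependence between sets of at most $i$ and $j$ sites lying at least $k$ apart. Conditions on large sets are restrictive and hard to verify, so the values of $i$ and $j$ matter. Yao (2003, Theorem 1) bounded the tail of a sum of $N$ bounded variables in the plane by an exponential term plus a multiple of $\alpha(p;p^2,N)$, where $p$ is the side of a block. Under exponential mixing, this bounds the probability of a deviation of order $N$ by $\exp(-cN^{1/3})$.

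Other results lie at two extremes. With $i=1$ there are the moment inequalities of Dedecker (2001), which also yield the exponent $N^{1/3}$, and those of Blanchard, Carpentier and Zadorozhnyi (2023). With $i=j=\infty$ there are the Bernstein inequality of Valenzuela-Domínguez, Krebs and Franke (2017) and the bound of Krebs (2018), whose exponent in the plane is $N^{1/2}/(\log N)^2$. For sequences, Merlevède, Peligrad and Rio (2009, 2011) treat exponential and slower than exponential rates. Polynomial rates are covered by Rio (2000), Dedecker and Merlevède (2016), who use two-point coefficients, and Dedecker, Merlevède and Rio (2023).

This paper has two aims. The first is to replace $\alpha(p;p^2,N)$ in Yao's inequality by $\alpha(p;2,N)$, and to let the block size vary within one bound. Under polynomial mixing this gives a Gaussian term plus a polynomial remainder, with no logarithmic loss in either. The second and main aim is to find what further sites are worth. For example, suppose that $d=2$ and $\alpha(k;m,\infty)$ decays exponentially. For fixed $0<\varepsilon\le1/8$, the worst-case probability of a deviation $\varepsilon N$ on a square has exponent of exact order
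$$N^{1/3}\quad(m=1),\qquad\qquad \min\{(mN\log N)^{1/3},\ N^{1/2}\}\quad(2\le m\le\infty).$$
Thus the best exponent is $N^{1/2}$, and it is guaranteed precisely when $m$ is at least of order $N^{1/2}/\log N$. To our knowledge the dependence on $m$ has not been determined before. Stationarity is assumed only in Section 3.

Several ideas are borrowed. The proof of Theorem 1 uses the local expansion of Stein's method, as Bolthausen (1982) did for mixing fields. It leads to a tail recursion like that of Arratia and Baxendale (2015) for size-biased couplings. The Cantor type blocking in Theorem 3 comes from Merlevède *et al.* (2009) and was used on lattices by Krebs (2018). We combine it with polynomial majorants, a familiar device for $m$-wise independent variables (Schmidt, Siegel and Srinivasan 1995). The lower bounds use the classical constructions of such variables (Joffe 1974; Alon, Babai and Itai 1986).

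## 2 Exponential type inequalities

### 2.1 Mixing coefficients

Let $\{X(\mathbf s),\ \mathbf s\in Z^d\}$ be real-valued, and let $\mathcal F(A)$ be the σ-algebra generated by its values on $A$. Put
$$\alpha(A,B)=\sup_{U\in\mathcal F(A),\,U'\in\mathcal F(B)}|P(UU')-P(U)P(U')|,$$
$$\alpha(k;i,j)=\sup\{\alpha(A,B):|A|\le i,\ |B|\le j,\ \mathrm{dist}(A,B)\ge k\},$$
where the distance is Euclidean. The process is observed on an arbitrary set $D$ of $N$ sites. We write $S(A)=\sum_{\mathbf s\in A\cap D}X(\mathbf s)$ and $S_N=S(D)$. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $d$ and on the constants in the mixing rate.

We use two known inequalities. If $\xi$ and $\xi'$ are bounded and measurable with respect to $\mathcal F(A)$ and $\mathcal F(B)$ respectively, then
$$|\mathrm{Cov}(\xi,\xi')|\le4\|\xi\|_\infty\|\xi'\|_\infty\,\alpha(A,B),\qquad E\,|E\{\xi|\mathcal F(B)\}-E\xi|\le4\|\xi\|_\infty\,\alpha(A,B).\tag{1}$$
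The first bound is Corollary 1.1 of Bosq (1998), and the second follows by taking for $\xi'$ a sign. When $\xi'$ is an indicator, centring it at $1/2$ replaces 4 by 2.

Next, Dedecker (2001, Proposition 1) proved that for a zero-mean process and $\nu\ge2$,
$$\|S(A)\|_\nu^2\le2\nu\sum_{\mathbf s\in A\cap D}\Big[\|X(\mathbf s)^2\|_{\nu/2}+\sum_{\mathbf s'<\mathbf s}\|X(\mathbf s')E\{X(\mathbf s)|\mathcal F_{\mathbf s,\mathbf s'}\}\|_{\nu/2}\Big].$$
Here the order is lexicographic, and $\mathcal F_{\mathbf s,\mathbf s'}$ is generated by the sites $\mathbf s''<\mathbf s$ with $|\mathbf s''-\mathbf s|_\infty\ge|\mathbf s'-\mathbf s|_\infty$. If $|X(\mathbf s)|\le1$ for all $\mathbf s$, this and (1) give
$$\|S(A)\|_\nu^2\le2\nu|A\cap D|\Big[1+\sum_{\mathbf s\ne0}\{4\alpha(|\mathbf s|_\infty;1,\infty)\}^{2/\nu}\Big].\tag{2}$$

### 2.2 Inequalities based on two sites

For an integer $p\ge1$, partition $Z^d$ by a regular grid into cubes $Q$ of side $p$, and put $V(p)=\sum_QE\,S(Q)^2$.

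**Theorem 1.** Let $\{X(\mathbf s)\}$ have mean zero and $|X(\mathbf s)|\le K$, and let $x>0$. Choose positive integers $p_1,\dots,p_r$ and numbers $w_j\ge Kp_j^d$ with $\sum_jw_j\le x/(8\cdot3^d)$. Put $\theta_j=2V(p_j)/(xw_j)$. Then
$$P(|S_N|\ge x)\le\theta_1\cdots\theta_r+\frac{12KN}{x}\sum_{j=1}^r\theta_1\cdots\theta_{j-1}\,\alpha(p_j;2,N),\tag{3}$$
where empty products equal 1. In particular, for every integer $p\ge1$,
$$P(|S_N|\ge x)\le\exp\Big(1-\frac{x^2}{8\cdot3^d\max\{2eV(p),\,Kp^dx\}}\Big)+\frac{19KN}{x}\,\alpha(p;2,N).\tag{4}$$

**Remark 1.** Take a square array with $N=4q^2p^2$, and let $\nu(q)^2=32q^4N^{-2}\max_QES(Q)^2+K\varepsilon/2$. Yao's Bernstein type bound for a deviation $N\varepsilon$ is
$$8\exp\{-\varepsilon^2q^2/(8\nu(q)^2)\}+44(1+4K/\varepsilon)^{1/2}q^2\alpha(p;p^2,N),$$
and it is informative only if $K/\varepsilon<q^2$. Inequality (4) gives
$$e\exp\{-\varepsilon^2q^2/(49\nu(q)^2)\}+19(K/\varepsilon)\,\alpha(p;2,N).$$
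Apart from the constant in the exponent, this is stronger for $p\ge2$. The further gain in (3) is that the coefficients at short range are multiplied by the small factors $\theta_1\cdots\theta_{j-1}$.

**Proof of Theorem 1.** By scaling we take $K=1$. Fix $p$ and $w\ge p^d$, and write $\omega=3^dw$ and $\alpha=\alpha(p;2,N)$. We claim that for $y\ge\omega$,
$$y\,P(|S_N|\ge y)\le\frac{V(p)}{w}P(|S_N|\ge y-4\omega)+6N\alpha.\tag{5}$$

Let $\Delta_Q$ be the sum of $S(Q')$ over the $3^d$ cubes $Q'$ equal or adjacent to $Q$, and let $R_Q=S_N-\Delta_Q$. Then $|\Delta_Q|\le\omega$, and $R_Q$ involves only sites more than $p$ away from $Q$. Let $\phi$ be the odd function which is 0 on $[0,y-\omega]$, is 1 on $[y,\infty)$ and is linear in between. Then
$$yP(|S_N|\ge y)\le E\,S_N\phi(S_N)=\sum_QE\,S(Q)\phi(R_Q)+\sum_QE\,S(Q)\{\phi(S_N)-\phi(R_Q)\}.$$
Applying (1) to each site bounds the first sum by $4N\alpha$. For the second, note that
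$$|\phi(S_N)-\phi(R_Q)|\le\omega^{-1}|\Delta_Q|\,I(|S_N|\ge y-2\omega),\qquad\sum_Q|S(Q)\Delta_Q|\le3^d\sum_QS(Q)^2.$$
Hence the second sum is at most $w^{-1}\sum_QE\,S(Q)^2I(|R_Q|\ge y-3\omega)$. Expand $S(Q)^2$ into products of two variables and apply (1) to each product. The resulting bound is
$$w^{-1}\sum_Q\big\{ES(Q)^2\,P(|R_Q|\ge y-3\omega)+2|Q\cap D|^2\alpha\big\}\le\frac{V(p)}wP(|S_N|\ge y-4\omega)+2N\alpha.$$
This proves (5).

Put $y_0=x$ and $y_j=y_{j-1}-4\cdot3^dw_j$, so that $y_j\ge x/2$ for $j\le r$. By (5),
$$P(|S_N|\ge y_{j-1})\le\theta_jP(|S_N|\ge y_j)+12Nx^{-1}\alpha(p_j;2,N),$$
and iteration gives (3). For (4), take $p_j=p$, $w_j=w=\max\{p^d,2eV(p)/x\}$ and $r=\lfloor x/(8\cdot3^dw)\rfloor$. Then $\theta_j\le1/e$, and $12/(1-1/e)<19$. □

**Theorem 2.** Let $\{X(\mathbf s)\}$ have mean zero and $|X(\mathbf s)|\le K$. Suppose that $\alpha(k;2,N)\le a_0k^{-\beta}$ for all $k\ge1$, where $\beta>0$, and that $V(p)\le V$ for all $p$. Then for every $x>0$,
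$$P(|S_N|\ge x)\le\exp\Big(1-\frac{x^2}{32e\,3^dV}\Big)+CN\Big(\frac Kx\Big)^{1+\beta/d}.\tag{6}$$

**Proof.** Take $K=1$ and $w_0=\max(1,2eV/x)$. Apply (3) with
$$r=\Big\lfloor\frac{x}{16\cdot3^dw_0}\Big\rfloor,\qquad w_j=\max\Big(w_0,\frac{x}{32\cdot3^dj^2}\Big),\qquad p_j=\lfloor w_j^{1/d}\rfloor.$$
The constraint on $\sum w_j$ holds because $\sum j^{-2}<2$. Also $\theta_j\le1/e$ and $p_j\ge w_j^{1/d}/2$. The second term of (3) is therefore at most
$$CNx^{-1}\sum_{j\ge1}e^{-j}(j^2/x)^{\beta/d}\le CNx^{-1-\beta/d}.$$
The first term is at most $\exp\{1-x/(16\cdot3^dw_0)\}$. If $w_0=2eV/x$, this is the first term of (6). If $w_0=1$, it is at most $Cx^{-1-\beta/d}$. □

### 2.3 Inequalities based on $m$ sites

Fix $a_0,b>0$, $\tau\ge0$ and $0<\gamma<d$. For $1\le m\le\infty$, let $\mathcal C_m$ be the class of zero-mean processes with $|X(\mathbf s)|\le1$ and
$$\alpha(k;i,\infty)\le a_0\,i^\tau\exp(-bk^\gamma)\qquad\text{for all }k\ge1\text{ and all integers }1\le i\le m.\tag{7}$$
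Write
$$\rho=d/\gamma>1,\qquad\zeta=1/(1+\rho),\qquad z=x^2/N,$$
and define
$$I_m(N,x)=\begin{cases}z^{\zeta},&m=1,\\[2pt] \min\big[z,\ \{x\log(e+zx^{-\zeta})\}^{\zeta}\big],&m=2,3,\\[2pt] \min\big[z,\ (mx\log x)^{\zeta},\ x^{1/\rho}\big],&4\le m\le\infty.\end{cases}$$
For $m=\infty$ the middle term in the last line is omitted.

**Theorem 3.** For every process in $\mathcal C_m$, every set $D$ of $N$ sites and $\sqrt N\le x\le N$,
$$P(|S_N|\ge x)\le C\exp\{-c\,I_m(N,x)\}.\tag{8}$$
The constants do not depend on $m$, $D$ or $x$.

**Remark 2.** Theorem 4 below shows that $I_m$ is the exact order of the worst-case exponent. Two sites are needed for a Gaussian range, and a third gains nothing. The exponent $\min(x^2/N,x^{\gamma/d})$ is reached once $m\ge x^{\gamma/d}/\log x$. For $d=1$ it has the form found by Merlevède *et al.* (2011). The case $m=1$ of (8) is a direct consequence of Dedecker's inequality. The factor $i^\tau$ in (7) accommodates bounded functions of the ARMA fields in Remark 1 of Yao (2003), for which $m=\infty$ and $\tau=\gamma=1$.

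**Proof of Theorem 3.** Since $I_m\le z\le x$, we may assume that $x$ exceeds any given constant. We shall also use $N\le x^2$.

*The case $m=1$.* By (2) and (7), $\|S_N\|_\nu^2\le C_0\nu^{1+\rho}N$ for all $\nu\ge2$. Take $\nu=\{z/(eC_0)\}^\zeta$. If $\nu\ge2$, Markov's inequality gives the bound $e^{-\nu/2}$. Otherwise (8) is trivial.

*The cases $m=2,3$.* By (2), $V(p)\le vN$ for a constant $v$. Let $\ell=\log(e+zx^{-\zeta})$ and $t=(x\ell)^\zeta$. Apply (3) with
$$p_j=\lceil t^{1/\gamma}\rceil,\qquad w_j=w=\max(2^dt^\rho,\,2evN/x),\qquad r=\lfloor x/(8\cdot3^dw)\rfloor.$$
Then $\theta_j\le\theta=2vN/(xw)\le1/e$. The second term of (3) is at most $Cxe^{-bt}\le Ce^{-bt/2}$.

If $w=2evN/x$, then $\theta^r\le e^{1-cz}$. Otherwise $x/w=2^{-d}t/\ell$, which is large since $\ell\le\log(e+x)$, and so $r\ge ct/\ell$. In this case $1/\theta\ge\max(e,czx^{-\zeta})$, whence $\log(1/\theta)\ge c\ell$ and $\theta^r\le e^{-ct}$.

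*The case $m\ge4$.* We majorise the exponential of the sum over a cluster of cubes by a polynomial of degree at most $m$. Mixing is then applied to its monomials only.

**Step 1: the scales.** Put
$$\mu=\min(m,\ x^{1/\rho}/\log x),\qquad t=(\mu x\log x)^\zeta,\qquad p=\lceil(t^\rho/\mu)^{1/d}\rceil.$$
Then $I_m=\min(z,t)$ and $\mu\ge4$. Since $t^\rho/\mu=(x\log x)/t$, we have
$$x^\zeta\le t\le x^{1/\rho},\qquad\mu\log x\le t,\qquad x^{1-1/\rho}\le p^d\le2^d(x\log x)/t.\tag{9}$$
Let $j\ge0$ be the largest integer such that $M=2^{jd}$ satisfies $4M\le\mu$. Then $Mp^d\ge2^{-d-2}t^\rho$, so $t^{1/\gamma}\le8\cdot2^jp$.

**Step 2: a Cantor set of positive density.** Let $G=(5\cdot2^d+\tau+4)/b$, and define the gaps
$$g_i=\lceil(G\,2^{id}\log x)^{1/\gamma}\rceil\quad(0\le i<j),\qquad g_j=\lceil t^{1/\gamma}\rceil.$$
Start from $E_0=\{0,\dots,p-1\}$ and $L_0=p$. For $i<j$ put
$$E_{i+1}=E_i\cup(E_i+L_i+g_i),\qquad L_{i+1}=2L_i+g_i.$$
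Finally let $L=L_j+g_j$ and $F=(E_j+LZ)^d$. Because $\rho>1$,
$$\sum_{i<j}2^{j-1-i}g_i\le C2^j(\log x)^{1/\gamma}\sum_{i<j}2^{i(\rho-1)}\le C(M\log x)^{1/\gamma}\le Ct^{1/\gamma}.$$
Thus $L\le C2^jp$, and the density $\delta=(2^jp/L)^d$ of $F$ is at least a constant $\delta_0>0$. Every site lies in the same number of translates of $F$, so
$$\delta S_N=L^{-d}\sum_{\mathbf v\in\{0,\dots,L-1\}^d}S(F+\mathbf v).\tag{10}$$

Fix $\mathbf v$. We call the copies of $E_i^d$ which make up $F+\mathbf v$ the clusters of level $i$. A cluster of level 0 is a cube of side $p$. A cluster of level $i+1$ consists of $2^d$ clusters of level $i$ at mutual distances exceeding $g_i$. The clusters of level $j$ are at mutual distances exceeding $g_j$.

**Step 3: the majorants.** Let $\eta=2^{-d}\min\{(1-1/\rho)/2,\ b/5\}$. Take $0<\lambda\le\eta t/x$ and put $u=\lambda p^d$. By (9), $u\le2^d\eta\log x$, and therefore
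$$u\le\log x,\qquad e^{2u}\le p^d,\qquad5uM\le bt/4.\tag{11}$$
For a cluster $Q$ of level 0 define
$$\Pi_Q=1+\lambda S(Q)+\lambda^2S(Q)^2+e^u\lambda^4S(Q)^4.$$
We have $e^y\le1+y+y^2$ for $y\le1$, and $e^y\le e^uy^4$ for $1<y\le u$. Hence $\Pi_Q\ge e^{\lambda S(Q)}$. Write $n_Q=|Q\cap D|$. By (11), $e^u\lambda^2n_Q\le u^2e^u/p^d\le1$. So (2), with $\nu=2$ and $\nu=4$, gives
$$E\Pi_Q\le1+C\lambda^2n_Q+Ce^u\lambda^4n_Q^2\le\exp(C_1\lambda^2n_Q).\tag{12}$$

For a cluster $\Gamma$ of level $i$, let $\Pi_\Gamma$ be the product of the $\Pi_Q$ over its $2^{id}$ cubes. Then $\Pi_\Gamma\ge e^{\lambda S(\Gamma)}$, so $E\Pi_\Gamma\ge1$ by Jensen's inequality. As a polynomial in the variables $X(\mathbf s)$, $\Pi_\Gamma$ has degree at most $4M\le\min(m,x)$.

Denote by $\|\Pi\|$ the sum of the absolute values of the coefficients of a polynomial $\Pi$. This norm is submultiplicative, and $|\Pi|\le\|\Pi\|$. Since $\|\Pi_Q\|\le1+u+u^2+e^uu^4\le e^{5u}$, we have $\|\Pi_\Gamma\|\le\exp(5u2^{id})$. Each monomial involves at most $4M$ sites. Applying (1) and (7) to the monomials, we obtain, whenever $\mathrm{dist}(\Gamma,B)\ge k$,
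$$E\,|E\{\Pi_\Gamma|\mathcal F(B)\}-E\Pi_\Gamma|\le4a_0x^\tau\|\Pi_\Gamma\|\exp(-bk^\gamma).\tag{13}$$

**Step 4: factorisation inside a cluster.** Let $\Gamma$ have level $i+1$, with parts $\Gamma'$ of level $i$. Split off the factors $\Pi_{\Gamma'}$ one at a time by (13). Using $u\le\log x$ and the choice of $G$, we get
$$E\Pi_\Gamma-\prod_{\Gamma'}E\Pi_{\Gamma'}\le2^{d+2}a_0x^\tau\exp\{5u2^{(i+1)d}-bG2^{id}\log x\}\le2^{d+2}a_0x^{-4}\le x^{-3}.$$
The product is at least 1, so $\log E\Pi_\Gamma\le\sum_{\Gamma'}\log E\Pi_{\Gamma'}+x^{-3}$. A cluster which misses $D$ has $\Pi_\Gamma=1$ and contributes no error. At most $N\le x^2$ clusters of each level meet $D$, and $j\le x$.

Let $\Gamma_1,\Gamma_2,\dots$ be the clusters of level $j$ which meet $D$. Summing over the levels and using (12),
$$\sum_l\log E\Pi_{\Gamma_l}\le C_1\lambda^2N+1.\tag{14}$$

**Step 5: combining the clusters.** Let $\mathcal G_l=\mathcal F(\Gamma_1\cup\dots\cup\Gamma_l)$, with $\mathcal G_0$ trivial, and put
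$$\xi_l=|E(\Pi_{\Gamma_l}|\mathcal G_{l-1})-E\Pi_{\Gamma_l}|,\qquad\Xi_{\mathbf v}=\sum_l\xi_l.$$
Since $E\Pi_{\Gamma_l}\ge1$,
$$E\{e^{\lambda S(\Gamma_l)-\xi_l}|\mathcal G_{l-1}\}\le e^{-\xi_l}(E\Pi_{\Gamma_l}+\xi_l)\le E\Pi_{\Gamma_l}.$$
Successive conditioning and (14) give
$$E\exp\{\lambda S(F+\mathbf v)-\Xi_{\mathbf v}\}\le\exp(C_1\lambda^2N+1).$$
Moreover, by (13), (11) and (9),
$$E\,\Xi_{\mathbf v}\le4a_0x^{2+\tau}e^{5uM-bt}\le Ce^{-bt/2}.$$

Let $\bar\Xi$ be the average of $\Xi_{\mathbf v}$ over $\mathbf v$. By (10) and convexity, $E\exp(\lambda\delta S_N-\bar\Xi)\le\exp(C_1\lambda^2N+1)$. Therefore
$$P(S_N\ge x)\le P(\bar\Xi>1)+P(\lambda\delta S_N-\bar\Xi\ge\lambda\delta_0x-1)\le Ce^{-bt/2}+\exp(2+C_1\lambda^2N-\lambda\delta_0x).$$
With $\lambda=\min\{\delta_0x/(2C_1N),\ \eta t/x\}$, the right side is at most $C\exp\{-c\min(z,t)\}$. The same argument applies to $-X$. □

### 2.4 Optimality

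**Theorem 4.** Let $D=\{1,\dots,n\}^d$, $N=n^d$ and $\sqrt N\le x\le2^{-d-1}N$.

(i) For $1\le m\le\infty$, with constants independent of $m$,
$$\sup_{\mathcal C_m}P(|S_N|\ge x)\ge c\exp\{-C\,I_m(N,x)\}.$$

(ii) Let $\beta>d$. Let $T_m$ be the supremum of $P(|S_N|\ge x)$ over the zero-mean processes with $|X(\mathbf s)|\le1$ and $\alpha(k;m,\infty)\le a_0k^{-\beta}$ for all $k\ge1$. For $2\le m<\infty$,
$$c\,e^{-Cx^2/N}+\frac cm\,Nx^{-1-\beta/d}\ \le\ T_m\ \le\ C\,e^{-cx^2/N}+C\,Nx^{-1-\beta/d}.$$
In contrast, $T_1\ge c(N/x^2)^{\beta/d}$.

**Remark 3.** At $x=\sqrt N\log N$, $T_2$ is polynomially small in $N$, while $T_1$ decays at best logarithmically. So (6) fails if two sites are replaced by one. The extremal processes depend on $N$ and $x$ and need not be stationary. We do not determine the best constants, nor the dependence on $m$ in part (ii).

**Proof.** The upper bound in (ii) follows from (6), since (2) gives $V(p)\le CN$ when $\beta>d$.

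For the lower bounds, let $a(k)$ be $\min(1,a_0)e^{-bk^\gamma}$ in (i) and $\min(1,a_0)k^{-\beta}$ in (ii). We construct processes of symmetric signs with $\alpha(k;m,\infty)\le a(k)$. We use the binomial estimate that a sum of $J$ independent symmetric signs is at least $y$ with probability at least $c\exp(-Cy^2/J)$, for $0\le y\le J/2$. Independent signs thus give the lower bound $ce^{-Cz}$ in every class. They also settle the case of bounded $x$, so we assume that $x$ is large.

In each construction $Z^d$ is tiled by cubes of side $L\le n$ and volume $H=L^d$, aligned with $D$. Then $D$ contains $J\ge2^{-d}N/H$ whole cubes. No cube meets two sets which are at least $dL$ apart.

*(a) A global switch.* Let $\mathcal P$ be a law on $\{-1,1\}^H$ which is invariant under a change of all signs, and under which any $m$ or fewer coordinates are independent. With probability $1-\pi$, let all the $X(\mathbf s)$ be independent symmetric signs. With probability $\pi=a(dL)$, let the cubes be independent, each with law $\mathcal P$. Denote the law of the process in the second case by $P_1$.

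Let $|A|\le m$ and let $B$ be disjoint from $A$. An event $U\in\mathcal F(A)$ has the same probability in the two cases. Hence for $U'\in\mathcal F(B)$,
$$P(UU')-P(U)P(U')=\pi\{P_1(UU')-P_1(U)P_1(U')\}.$$
This vanishes if $\mathrm{dist}(A,B)\ge dL$, and its modulus never exceeds $\pi$. Thus $\alpha(k;m,\infty)\le a(k)$ for all $k\ge1$.

For $m=1$, let $\mathcal P$ give one random sign to the whole cube. We have $x/H\le J/2$, and the sum over the incomplete cubes is symmetric and independent of the rest under $P_1$. The binomial estimate gives
$$P(S_N\ge x)\ge c\,a(dL)\exp(-Cz/H).$$
The choice $L=\lfloor z^{\zeta/\gamma}\rfloor$ proves (i) for $m=1$. The choice $L=\lfloor z^{1/d}\rfloor$ proves the bound on $T_1$.

For $m\ge2$, suppose that $H\le x$, and let $\omega$ be the $\mathcal P$-probability that all coordinates equal 1. Put $r=\lceil x/H\rceil$, so that $r\le2x/H\le J$. Form $r$ disjoint groups of $g=\lfloor J/r\rfloor\ge cN/x$ cubes. Lévy's inequality states that $P(\max_l|Y_l|\ge y)\le2P(|\sum_lY_l|\ge y)$ for independent symmetric variables. Hence under $P_1$ the sum over a group is at least $H$ with probability at least
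$$\{1-(1-\omega)^g\}/4\ge\min(1,g\omega)/8.$$
The groups are independent, and the remaining sum is symmetric and independent of them. So
$$P(S_N\ge x)\ge\tfrac12\,a(dL)\,\{\min(1,g\omega)/8\}^r.\tag{15}$$
To choose $\mathcal P$, label the sites of a cube by distinct elements of the field $GF(2^\kappa)$, where $H\le2^\kappa\le2H$. Give a site with label $y$ the sign $(-1)^{\varphi(y)}$, for a random function $\varphi$ with values in $GF(2)$.

For $m=2,3$, let $\varphi$ be a uniformly distributed affine function over $GF(2)$. Any three distinct points are affinely independent, so $\mathcal P$ is admissible, and $\omega\ge1/(4H)$. Take $\ell=\log(e+zx^{-\zeta})$, $t=(x\ell)^\zeta$ and $L=\lfloor t^{1/\gamma}\rfloor$. Then $H\le t^\rho\le x$ and $r\le Ct/\ell$. Also
$$1/(g\omega)\le Cxt^\rho/N=Czx^{-\zeta}\ell^{\rho\zeta}\le Ce^{2\ell}.$$
Thus (15) is at least $ce^{-Ct}$, which proves (i) for $m=2,3$.

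For $m\ge4$, suppose that $t=(mx\log x)^\zeta\le x^{1/\rho}$. Let $\varphi$ be a fixed nonzero $GF(2)$-linear functional of a uniformly distributed polynomial over $GF(2^\kappa)$ of degree less than $m$. By interpolation, $\mathcal P$ is admissible, and $\omega\ge(2H)^{-m}$. With $L=\lfloor t^{1/\gamma}\rfloor$ we have $H\le x$ and $r\le Ct/(m\log x)$. Again (15) is at least $ce^{-Ct}$.

*(b) Local switches.* Take $L=\lceil x^{1/d}\rceil$, and let the cubes be independent. An exceptional cube carries one common random sign, and every other cube carries independent signs. All mixing coefficients vanish for $k\ge dL$. For smaller $k$ we use the following consequence of the conditional covariance formula. If $U$ and $U'$ are independent given an event of probability at least $1-\pi$, then $|P(UU')-P(U)P(U')|\le2\pi$.

First let a single cube of $D$ be exceptional with probability $a(dL)/2$, and let no other cube be exceptional. Then $\alpha(k;\infty,\infty)\le a(k)$, and
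$$P(S_N\ge x)\ge a(dL)/8\ge c\exp(-Cx^{1/\rho}).$$
This completes the proof of (i).

Next let each cube be exceptional with probability $\pi=a(dL)/(2m)$. A set of $m$ sites meets at most $m$ cubes. Conditioning on none of these being exceptional shows that $\alpha(k;m,\infty)\le a(k)$. By Lévy's inequality and $Nx^{-1-\beta/d}\le1$,
$$P(|S_N|\ge x)\ge\min(1,J\pi)/4\ge(c/m)Nx^{-1-\beta/d}.$$
This completes the proof of (ii). □

## 3 Density estimation for spatial processes

### 3.1 Estimator and conditions

Let $\{X(\mathbf s)\}$ now be strictly stationary with marginal density $f$. Consider the estimator
$$\widehat f(x)=\frac1{Nh}\sum_{\mathbf s\in D}W\Big(\frac{X(\mathbf s)-x}h\Big).$$
The shape of $D$ is unrestricted. In this section the constants may also depend on $W$ and on the bounds in (C2).

(C1) $W$ is a symmetric Lipschitz probability density with $\int|W'|<\infty$ and $\int u^2W(u)du<\infty$.

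(C2) The density $f$ and its second derivative are bounded. The pairs $\{X(\mathbf 0),X(\mathbf s)\}$, $\mathbf s\neq\mathbf 0$, have uniformly bounded densities.

(C3) $\alpha(k;2,\infty)\le a_0k^{-\beta}$ for all $k\ge1$, where $\beta\ge2d$.

(C4) As $N\to\infty$, $h\to0$ and $Nh^{-1}(Nh\log N)^{-(1+\beta/d)/2}\to0$.

### 3.2 Uniform convergence rates

**Theorem 5.** Under (C1)–(C4), for every bounded interval $\mathcal I$,
$$\sup_{x\in\mathcal I}|\widehat f(x)-f(x)|=O_p\Big\{\Big(\frac{\log N}{Nh}\Big)^{1/2}+h^2\Big\}.$$

**Remark 4.** For $h=(\log N/N)^{1/5}$, (C4) holds whenever $\beta\ge2d$, and the rate is $(\log N/N)^{2/5}$. In the plane this asks for $\beta\ge4$ with two sites. Yao (2003, Theorem 2) asks for $\beta>7.5$ with $O(k^2)$ sites, under slightly weaker conditions on $W$ and $f$.

**Proof of Theorem 5.** The bias is $O(h^2)$ by Taylor's formula. For $g=W$, or $g$ a bounded version of $W'$, put
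$$T_g(x)=\sum_{\mathbf s\in D}\big[g\{(X(\mathbf s)-x)/h\}-Eg\{(X(\mathbf s)-x)/h\}\big].$$
The summands are bounded and have variance $O(h)$. By (C2), (C3) and (1), their covariances at lag $\mathbf s\neq\mathbf 0$ are at most $C\min(h^2,|\mathbf s|^{-\beta})$ in modulus. Hence $V(p)\le CN(h+h^{2-2d/\beta})\le CNh$. Theorem 2 gives, uniformly in $x$,
$$P(|T_g(x)|\ge y)\le\psi(y),\qquad\psi(y)=C\exp\{-cy^2/(Nh)\}+CNy^{-1-\beta/d}.$$

Cover $\mathcal I$ by $O(1/h)$ intervals $\mathcal J$ of length $h$, with left ends $x_{\mathcal J}$. Then
$$\sup_{\mathcal J}|T_W|\le|T_W(x_{\mathcal J})|+h^{-1}\int_{\mathcal J}|T_{W'}(x)|dx.$$
Let $y^2\ge Nh$. By the inequalities of Markov and Jensen, the last term exceeds $2y$ with probability at most
$$y^{-1}\sup_xE(|T_{W'}(x)|-y)_+\le y^{-1}\int_y^\infty\psi(y')dy'\le C\psi(y).$$
Therefore $P(\sup_{\mathcal I}|T_W|>3y)\le Ch^{-1}\psi(y)$.

Take $y=\Lambda(Nh\log N)^{1/2}$ for a large constant $\Lambda$. Condition (C4) implies that $h^{-1}\le N$ eventually, and it then gives $h^{-1}\psi(y)\to0$. The theorem follows since $\widehat f-E\widehat f=T_W/(Nh)$. □
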